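# The Limits of Discouraging Pool Block Withholding Attacks under Repeated Play

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bitcoin mining pool can attack a rival by sending it miners who collect pay but discard the blocks they find. Chen, Li, Shan, Sun and Zhang proposed that each pool deduct a fraction of its reward and award it to the successful miner. For two sufficiently small pools that play once, they proved that a small deduction makes no-pool-attacks the unique pure Nash equilibrium.

We determine how far this guarantee extends when the same game is repeated with discount factor $\delta$. Strategies are pure, deductions are fixed, and the total infiltration of each pool is observed exactly while the attackers remain anonymous. When managers can transfer or burn money, we find the exact $\delta$ above which attacks occur in some equilibrium, for any pool sizes and any deductions that deter a lone attacker. Without such payments, the threshold is $\Theta(1/\sqrt{n\ln n})$ for $n$ equal pools with a fixed common deduction in $(0,1)$. Finally, we compute the limit of the price of anarchy for small pools with a common deduction. At the smallest deduction that Chen et al. prescribe for many pools, it equals $1/(1-\sqrt\delta)$, the same as with no deduction.

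## 1 Introduction

Bitcoin [14] rewards the miner who solves the puzzle attached to a new block. A single miner succeeds very rarely, so most miners work in *mining pools*, which divide their income according to submitted partial solutions. A member who submits partial solutions and discards full ones is therefore paid for useless work [16].

Eyal [6] observed that a pool manager can profit by placing such members in other pools. This is the *pool block withholding attack (PBW attack)*. It wastes mining power, and the loss is measured by the price of anarchy (PoA). For two pools, Alkalay-Houlihan and Shah [3] bounded the pure PoA by 3, and Wang and Chen [18] obtained the tight bound 2.

Chen, Li, Shan, Sun and Zhang [5] studied a remedy. In their *DPBW game*, each manager deducts part of her reward and gives it to the successful miner. If every deduction is at least the largest pool's share of the mining power, then no-pool-attacks is a Nash equilibrium. If two pools together hold less than a third of the power and each deducts at least the other's share, then this pure equilibrium is unique. Uniqueness is the stronger guarantee, because nobody has to steer the managers towards the good outcome.

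These results concern a single round, whereas real pools meet every day. The folk theorem suggests that very patient managers have many equilibria. It does not say how much patience is needed, how this depends on the deduction, or how much power is lost at a given level of patience. We therefore ask:

> *How large must the deductions be to exclude PBW attacks when managers care about future rounds, and how much power can be wasted when they are smaller?*

### 1.1 Main Contributions

We repeat the DPBW game with discount factor $\delta\in(0,1)$ and fixed deductions. After each round, the exact amount of infiltration in each pool is announced, but its origin is not. All results concern pure strategies that depend on the public history. Each of our three theorems combines a construction with a matching bound.

- **An exact threshold with side payments (Theorem 1).** Suppose managers can publicly transfer or burn money, and each pool deducts at least its largest rival's share. We give a closed formula for the largest $\delta$ at which no equilibrium contains an attack. For example, take ten equal pools holding all the power. The deduction of [5] is 10%, whereas at $\delta=1/2$ a common deduction must exceed 82%.

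- **A tight threshold without side payments (Theorem 2).** For $n$ equal pools with a fixed common deduction in $(0,1)$, the critical discount factor is $\Theta(1/\sqrt{n\ln n})$, against $\Theta(1/n)$ with payments. The construction arranges the attackers along line segments of a finite plane, so that a missing attack points to a small set of suspects.

- **The exact limiting PoA (Theorem 3).** As the pools become small, we determine the worst equilibrium waste for every $\delta$ and every common deduction below 1, with or without payments. If the deduction equals the largest pool's share, as in [5], the wasted fraction of the pools' power tends to $\sqrt\delta$. The limit is the same with no deduction.

We also show that, at the smallest deductions it allows, the two-pool uniqueness theorem of [5] fails to extend to any $\delta>0$, even without payments (Proposition 1). None of this contradicts [5], and no-pool-attacks remains one of the equilibria under their deductions.

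### 1.2 Related Works

An extra reward for the block finder was analyzed by Bag and Sakurai [4], and [5] brought it into the game between pools. The PoA bounds of [3, 18] concern one round without deductions.

Eyal [6] already compared long-run play to the iterated prisoner's dilemma. Kwon et al. [12] studied a repeated game without deductions in which attackers can be traced, and used retaliation to sustain no-pool-attacks. We study the opposite use of retaliation, in which it sustains attacks that are unprofitable in a single round.

Several of our tools are standard. Penal codes are due to Abreu [1, 2], and perfect public equilibria are treated by Fudenberg, Levine and Maskin [7]. The construction in Theorem 1 applies the payment schemes of Levin [13] and of Goldlücke and Kranz [9]. What is new there is the closed formula and the global inequality that makes it exact. Punishing a whole team for an unattributed shortfall goes back to Holmström [11]. The logarithm in Theorem 2 comes from a harmonic-sum argument familiar from pricing digital goods [8].

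Finally, *anti-folk theorems* show that noisy or limited information can force many small players to behave almost myopically [10, 15, 17]. Like [5], we use a model without noise.

## 2 Model

### 2.1 The DPBW Game

There are $n\ge2$ pools. The total mining power is normalized to 1, and pool $i$ has power $m_i>0$. Let $P=\sum_i m_i\le1$ and $\mu=\max_i m_i$. Pool $i$ shares a fraction $\alpha_i\in[0,1]$ of its reward proportionally, and its *deduction* is $\beta_i=1-\alpha_i$.

Manager $i$ chooses $\mathbf x_i=(x_{ij})_{j\ne i}\ge0$, where $x_{ij}$ is the power she sends into pool $j$. We write
$$x_i=\sum_jx_{ij}\le m_i,\qquad y_j=\sum_ix_{ij},\qquad X=\sum_ix_i,\qquad H=1-X .$$
As in [5], the total reward $r_i$ and the utility $U_i$ are defined by
$$r_i=\frac{m_i-x_i}{H}+\sum_{j\ne i}\frac{\alpha_jx_{ij}}{m_j+y_j}\,r_j,\qquad U_i=\phi_i\Big(\frac{y_i}{m_i}\Big)r_i,\qquad \phi_i(u)=\beta_i+\frac{\alpha_i}{1+u}. \tag{1}$$
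If $H=0$, all utilities are 0. Define
$$c_k=\beta_k-\max_{i\ne k}m_i,\qquad d_k=\max\{\alpha_k-m_k,\,0\}.$$
By Lemma 1(c) below, a small attack on pool $k$ costs its largest rival $c_k$ per unit, and harms pool $k$ by $d_k$ per unit if it harms it at all.

### 2.2 The Repeated Game

The game is played in rounds $t=0,1,\dots$, and the vector $\mathbf y$ is announced after each round. Manager $i$ maximizes $(1-\delta)\sum_t\delta^tU_i(\mathbf x^t)$. Throughout, $\theta=\delta/(1-\delta)$.

In the game *with side payments*, each round has a payment step before its mining step. The managers simultaneously and publicly pay nonnegative amounts, at most 1 in total per manager. A payment goes to another manager or is burned, for instance by sending it to an unspendable address. Net receipts are added to the utility of the round.

An *equilibrium* is a pure perfect public equilibrium. That is, strategies depend only on the public history, and after every public history each strategy is a best response. Payoffs are bounded, so it suffices to check deviations in a single step.

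The game is *attack-free* if nobody ever attacks in any equilibrium. The *waste* of an equilibrium is
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\frac{X^t}{P},$$
and $W$ is the supremum of the waste over all equilibria. We take the social welfare to be the pools' long-run honest mining power, so the PoA is $1/(1-W)$.

### 2.3 Three Basic Lemmas

Put $R_i=Hr_i$ and $\rho_i=R_i/(m_i+y_i)$. Let $V(X)=(P-X)/(1-X)$, with $V\equiv1$ when $P=1$. The function $V$ is concave and satisfies $V(X)\le P-(1-P)X$.

**Lemma 1.** *Let $\mathbf x$ be a profile with $H>0$.*

*(a) $0\le R_i\le m_i$ for all $i$.*

*(b) $\sum_iU_i=V(X)$.*

*(c) $U_i$ is smooth, and $U_i=m_i+m_iX-\sum_j\beta_jx_{ij}-\alpha_iy_i+O(X^2)$ as $X\to0$ in a fixed game.*

*(d) Let $\mathbf x'$ arise from $\mathbf x$ by increasing entries of $\mathbf x_i$ by a total of $z<H$. If $m_i/H\le\gamma\le1-\alpha_j\rho_j$ for all $j\ne i$, then*
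$$U_i(\mathbf x)-U_i(\mathbf x')\ge\beta_i(\gamma-m_i/H)\,z\ge0 .$$

*Proof.* By (1), $\rho$ is a fixed point of the map
$$(\mathcal T\sigma)_i=\frac{m_i-x_i+\sum_j\alpha_jx_{ij}\sigma_j}{m_i+y_i}.$$
This map is monotone and is a contraction in the norm $\sum_i(m_i+y_i)|\sigma_i|$. Hence its fixed point is unique, nonnegative and smooth in $\mathbf x$. Moreover, $\mathcal T\sigma\le\sigma$ implies $\rho\le\sigma$. Taking $\sigma=\mathbf 1$ gives $\rho\le\mathbf1$, and (a) follows.

For (b), sum the equations for $r_i$ and use $\phi_j(y_j/m_j)=1-\alpha_jy_j/(m_j+y_j)$. For (c), substitute $\rho_j=1+O(X)$ in (1).

For (d), let $\mathcal T'$ be the map for $\mathbf x'$. In passing from $\mathcal T\rho$ to $\mathcal T'\rho$, no numerator increases and no denominator decreases. So $\rho'\le\rho$, and therefore $R_i'\le R_i-\gamma z$. The factor $\phi_i(y_i/m_i)\ge\beta_i$ is unchanged, and
$$\frac{R_i}{H}-\frac{R_i-\gamma z}{H-z}=\frac{(\gamma-R_i/H)z}{H-z}\ge(\gamma-m_i/H)z.\qquad\square$$

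The next lemma bounds what the managers gain by calling off their attacks. Let
$$a_i(\mathbf x)=U_i(\mathbf 0,\mathbf x_{-i})=\frac{m_i\,\phi_i(y_i/m_i)}{1-X+x_i},\qquad D(\mathbf x)=\sum_i\big(a_i(\mathbf x)-U_i(\mathbf x)\big).$$

**Lemma 2.** *For every profile and every $k$, we have $a_k\ge\beta_km_k$ and $a_k\ge m_k-d_ky_k$. Moreover,*
$$D(\mathbf x)\ge\sum_k\Big(c_ky_k+\tfrac12m_ky_k^2\Big).$$

*Proof.* The first bound is immediate. Put $s=X-x_i$, so that $y_i\le s<1$. The weighted AM–GM inequality gives $\phi_i(u)\ge(1+u)^{-\alpha_i}\ge e^{-\alpha_iu}$. Also $1/(1-s)\ge e^{s+s^2/2}$. Multiplying these and using $e^v\ge1+v$, we obtain
$$a_i\ge m_i-\alpha_iy_i+m_i(X-x_i)+\tfrac12m_iy_i^2 .$$
This implies the second bound. Summing over $i$ and subtracting $\sum_iU_i\le P-(1-P)X$ gives
$$D(\mathbf x)\ge\sum_k\sum_{i\ne k}(\beta_k-m_i)x_{ik}+\tfrac12\sum_km_ky_k^2,$$
and $\beta_k-m_i\ge c_k$ for $i\ne k$. $\square$

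Suppose now that all $c_k\ge0$. A pure equilibrium of a single round has $D\le0$, and hence has no attacks. So any attack in an equilibrium is due to repetition.

Let $\mathcal E$ be the set of profiles prescribed after some public history in some equilibrium, and let $\bar y_k=\sup_{\mathcal E}y_k$. Let $m_i-p_i$ be the infimum of manager $i$'s continuation payoff just before a mining step, over all equilibria and histories. Thus $p_i$ measures her harshest punishment. Put $\Pi=\sum_ip_i$.

**Lemma 3.** *Suppose all $c_k\ge0$. With or without side payments, for all $k$ and all $\mathbf x\in\mathcal E$,*
$$0\le p_k\le\min\{m_k,\ d_k\bar y_k\}\qquad\text{and}\qquad D(\mathbf x)\le\theta\Pi .$$
*In particular, the game is attack-free if $\Pi=0$.*

*Proof.* By Lemma 1(d) at $\mathbf x=\mathbf0$ with $\gamma=m_i$, never attacking and never paying is an equilibrium. So $p_k\ge0$. Utilities are nonnegative and payments are voluntary, so $p_k\le m_k$.

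Consider a mining step that prescribes $\mathbf x$ and is followed by continuation payoffs $\mathbf w$. Manager $i$ can play $\mathbf0$, skip her next payment, and then resume her strategy. Hence
$$(1-\delta)U_i(\mathbf x)+\delta w_i\ \ge\ (1-\delta)a_i(\mathbf x)+\delta(m_i-p_i). \tag{2}$$
Summing (2) and using $\sum_iw_i\le P$ gives $D(\mathbf x)\le\theta\Pi$. Inserting $a_i\ge m_i-d_i\bar y_i$ in (2) and taking the infimum of the left side gives $p_i\le d_i\bar y_i$. The last statement follows from Lemma 2. $\square$

## 3 The Exact Threshold with Side Payments

In this section the pool sizes are arbitrary. We assume that $c_k\ge0$ for all $k$, as is the case in both theorems of [5]. Let
$$\Gamma=\sum_{k:\,d_k>0}\frac{d_k}{c_k}\in[0,\infty].$$

**Theorem 1.** *Suppose all $c_k\ge0$. The repeated DPBW game with side payments is attack-free if and only if*
$$\delta\le\frac1{1+\Gamma}.$$
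*Otherwise it has an equilibrium with positive waste.*

### 3.1 Notations and Proof Ideas of Theorem 1

The condition is equivalent to $\theta\Gamma\le1$. Punishments of total size $\Pi$ can enforce an attack of size about $\theta\Pi/c_k$ on pool $k$, and this attack is a punishment of size about $\theta\Pi d_k/c_k$. The punishments therefore support one another when $\theta\Gamma>1$.

The construction needs manager $i$'s best gain in one round,
$$g_i(\mathbf x)=\max_{\mathbf b}U_i(\mathbf b,\mathbf x_{-i})-U_i(\mathbf x).$$

**Claim 1.** *If all $c_k\ge0$, then $g_i(\mathbf x)=\sum_j(\beta_j-m_i)x_{ij}+o(X)$ as $X\to0$.*

*Proof.* Suppose first that only manager $i$ attacks. Then
$$(1-x_i)U_i=m_i-\sum_jx_{ij}\Big(1-\frac{\alpha_jm_j}{m_j+x_{ij}}\Big).$$
When $x_{ij}>0$, the bracket either exceeds $\beta_j\ge m_i$ or equals $1>m_i$. So $\mathbf 0$ is the unique best response to $\mathbf0$.

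By compactness, any best response $\mathbf b$ to $\mathbf x_{-i}$ tends to $\mathbf0$ as $X\to0$. Second derivatives are bounded near $\mathbf 0$, so
$$0\le U_i(\mathbf b,\mathbf x_{-i})-a_i(\mathbf x)\le U_i(\mathbf b,\mathbf0)-U_i(\mathbf0,\mathbf0)+O(\|\mathbf b\|X)\le o(X).$$
Thus $g_i=a_i-U_i+o(X)$, and Lemma 1(c) gives the claim. $\square$

### 3.2 Proof of Theorem 1

**Case 1: $\theta\Gamma\le1$.** Lemmas 2 and 3 give $c_k\bar y_k+\frac12m_k\bar y_k^2\le\theta\Pi$ for every $k$. Suppose $\Pi>0$. Then $c_k\bar y_k<\theta\Pi$ for every $k$, and some $d_k$ is positive. Therefore
$$\Pi\le\sum_kd_k\bar y_k<\theta\Gamma\,\Pi\le\Pi,$$
a contradiction. So $\Pi=0$ and the game is attack-free.

**Case 2: $\theta\Gamma>1$.** We choose $z_1,\dots,z_n\ge0$ such that
$$c_kz_k<\theta\sum_ld_lz_l\quad\text{for all }k. \tag{3}$$
If $\Gamma<\infty$, take $z_k=1/c_k$ when $d_k>0$, and $z_k=0$ otherwise. If $\Gamma=\infty$, take $z_k=1$ for one $k$ with $c_k=0<d_k$, and 0 for the others.

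Let $\varepsilon>0$ be small. For $k\ge1$, let $\mathbf x^{k}$ be the profile in which one largest rival of pool $k$ sends it $\varepsilon z_k$ and nobody else attacks. In $\mathbf x^0$, manager 1 sends $\varepsilon^2$ to pool 2 and nobody else attacks. Put
$$\underline v_k=U_k(\mathbf x^k)+g_k(\mathbf x^k)=m_k-\varepsilon d_kz_k+o(\varepsilon),\qquad V^0=V(\varepsilon^2)=P-o(\varepsilon).$$
By Claim 1, $\sum_ig_i(\mathbf x^k)$ equals $\varepsilon c_kz_k+o(\varepsilon)$ for $k\ge1$ and $o(\varepsilon)$ for $k=0$. So (3) gives, for small $\varepsilon$,
$$\sum_i\big(\underline v_i+g_i(\mathbf x^k)/\theta\big)\le V^0\qquad(k=0,\dots,n).$$
For $k\ge1$ let $\mathbf w^k=\underline{\mathbf v}+\mathbf g(\mathbf x^k)/\theta$. Choose $\mathbf w^0\ge\underline{\mathbf v}+\mathbf g(\mathbf x^0)/\theta$ with coordinate sum $V^0$. Define $\mathbf v^k=(1-\delta)\mathbf U(\mathbf x^k)+\delta\mathbf w^k$. Then $\sum_iv_i^0=V^0$, and $v^k_k=\underline v_k$ for $k\ge1$.

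The strategies use the following states, starting from Mine$(0)$.

- **Mine$(k)$.** Play $\mathbf x^k$. If the announced $\mathbf y$ is as prescribed, go to Pay$(\mathbf w^k)$. Otherwise go to Pay$(\underline{\mathbf v})$.
- **Pay$(\mathbf w)$.** Make payments with net receipts $(\mathbf w-\mathbf v^0)/(1-\delta)$, such that nobody both pays and receives. This is feasible because the entries are $O(\varepsilon)$ and their sum is at most 0; the excess is burned. If exactly one manager $i$ underpays, go to Mine$(i)$. Otherwise go to Mine$(0)$.

The payoff vector of Mine$(k)$ is $\mathbf v^k$, and that of Pay$(\mathbf w)$ is $\mathbf w$. Any unilateral deviation in Mine$(k)$ changes $\mathbf y$, so it yields at most
$$(1-\delta)\big(U_i(\mathbf x^k)+g_i(\mathbf x^k)\big)+\delta\underline v_i\le v_i^k.$$
Underpaying in Pay$(\mathbf w)$ yields at most $v_i^i=\underline v_i\le w_i$, and overpaying only loses money. So this is an equilibrium. Its waste is $\varepsilon^2/P>0$. $\square$

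**Remark.** For $n$ equal pools with $P=1$ and a common $\alpha\le1-1/n$, the condition of Theorem 1 is
$$\alpha\le\frac{n-1+\delta}{n\,(1+(n-1)\delta)}.$$
As $\delta\to0$ this becomes the bound $1-1/n$ of [5]. For fixed $\delta>0$, a pool may share only about $1/(\delta n)$ of its reward.

### 3.3 The Two-Pool Case

At the smallest deductions allowed in [5, Theorem 2], payments are unnecessary. A two-phase punishment in the style of Abreu [1] suffices.

**Proposition 1.** *Let $n=2$, $P<1$, $\beta_1=m_2$ and $\beta_2=m_1$. For every $\delta\in(0,1)$, the repeated game without side payments has an equilibrium with positive waste.*

*Proof.* Normally both managers attack with $\varepsilon^2$. After any round in which $\mathbf y$ is not as prescribed, both attack with $\varepsilon$ for one round. By Claim 1, a deviation in either kind of round gains $o(\varepsilon)$. By Lemma 1(c), it lowers the deviator's utility in the next round by $(1-P)\varepsilon+o(\varepsilon)$. For small $\varepsilon$ it is unprofitable. $\square$

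## 4 The Threshold without Side Payments for Equal Pools

Burning money punishes everybody at once, so in Theorem 1 it does not matter who deviated. Without payments, the only sanction is another attack, and its effect is divided among the suspects.

**Theorem 2.** *For every $\beta\in(0,1)$ there are $C_1,C_2,n_0>0$ such that the following holds for $n\ge n_0$ equal pools with common deduction $\beta$, when there are no side payments and only $\mathbf y$ is public.*

*(a) If $\delta\le C_1/\sqrt{n\ln n}$, the game is attack-free.*

*(b) If $\delta\ge C_2/\sqrt{n\ln n}$, it has an equilibrium with positive waste.*

### 4.1 Notations and Proof Ideas of Theorem 2

Write $\alpha=1-\beta$, and take $n$ large enough that $\mu=P/n\le\beta/4$.

All managers who send at least $z$ into a given pool can withdraw $z$ and produce the same signal. One continuation has to deter all of them, so their number is at most proportional to $1/z$. Integrating over $z$ gives the logarithm in (a). To match it in (b), we attack each victim with contributions of $\Theta(\ln n)$ different sizes.

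The *shortfall* at pool $j$ is the amount, if positive, by which the announced $y_j$ is below its prescribed value. If manager $i$ alone deviates to $\mathbf x_i'$, it equals $\max\{x_{ij}-x'_{ij},0\}$.

### 4.2 Proof of Theorem 2(a)

We show that the game is attack-free whenever
$$24\,\theta^2n(1+\ln n)<\beta^3. \tag{4}$$
This gives (a) with $C_1=\beta^{3/2}/14$. Note that (4) implies $\theta\le\beta/4$. Since $c_k\ge\beta/2$ and $\Pi\le1$, Lemmas 2 and 3 give
$$X\le2\theta\Pi/\beta\le1/2\qquad\text{for all }\mathbf x\in\mathcal E. \tag{5}$$

We first bound the continuation payoffs. Lemma 1(a) gives $HU_i\le m_i$, that is, $U_i-m_i\le XU_i$. So the positive entries of $\mathbf U-\mathbf m$ sum to at most $X$. Also $\sum_i(m_i-U_i)=(1-P)X/(1-X)\le X$. Hence $\|\mathbf U-\mathbf m\|_1\le3X$. Every continuation payoff vector $\mathbf w$ is an average of vectors $\mathbf U(\mathbf x)$ with $\mathbf x\in\mathcal E$, so
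$$\|\mathbf w-\mathbf m\|_1\le6\theta\Pi/\beta. \tag{6}$$

Now fix an equilibrium, a history at which it prescribes $\mathbf x$, and a pool $k$. For $z>0$ let $I(z)=\{i:x_{ik}\ge z\}$. If any one $i\in I(z)$ reduces $x_{ik}$ by $z$, the announcement is the same. So the continuation payoffs change from $\mathbf w$ to a vector $\mathbf w'$ that does not depend on $i$.

Apply Lemma 1(d) to the reduced profile, with $\gamma=\beta$ and $H\ge1/2$. It shows that the deviator gains at least $\beta(\beta-2\mu)z\ge\beta^2z/2$ in this round. Hence $\beta^2z/2\le\theta(w_i-w_i')$. Summing over $I(z)$ and using (6), we get
$$z\,|I(z)|\le Q,\qquad\text{where }Q=24\,\theta^2\Pi/\beta^3 .$$
In particular $I(z)$ is empty for $z>Q$, and
$$y_k=\int_0^\infty|I(z)|\,dz\le\int_0^Q\min\{n,Q/z\}\,dz=Q(1+\ln n).$$
Lemma 3 now gives $\Pi\le nQ(1+\ln n)$. By (4), this forces $\Pi=0$. $\square$

### 4.3 Proof of Theorem 2(b)

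Let $\ell$ be the largest integer with $3\ell\cdot256^\ell\le n$. Put $q=4^\ell$ and $K=q^2$. Then
$$3\ell K^2\le n,\qquad K\ell=\Theta(\sqrt{n\ln n}).$$
We take $n$ large enough that $\alpha q\ell\ge6$. It suffices to construct an equilibrium when $\delta\ge2/(\alpha K\ell)$.

Call the $\ell$ numbers $2^\ell,2^{\ell+1},\dots,2^{2\ell-1}$ *scales*. Each scale divides $q$ and is at least $\ell$, and the scales sum to less than $q$.

**Claim 2.** *A set of $K$ points has a family of $\ell K$ subsets, called segments, whose sizes are scales, such that:*

1. *for each scale $s$, every point lies in exactly $s$ segments of size $s$;*
2. *two distinct points lie in at most one common segment.*

*Proof.* Take the points of $\mathbb F_q^2$. Give each scale $s$ its own set of $s$ slopes in $\mathbb F_q$, disjoint from those of the other scales. Also fix a partition of $\mathbb F_q$ into parts of size $s$. The segments of size $s$ are the sets $\{(a,\sigma a+b):a\in J\}$, where $\sigma$ is one of these slopes, $b\in\mathbb F_q$, and $J$ is a part. There are $s\cdot q\cdot(q/s)=K$ of them.

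A point lies in exactly one segment of each chosen slope. Two points of a segment determine its slope, hence its scale, and then $b$ and $J$. $\square$

**States.** Let $\varepsilon>0$ be small compared with all other parameters. Each state has a set $S$ of victims. Victims do not attack, and only victims are attacked. All the assignments below are fixed once for each state.

- **Heavy$(S)$**, where $|S|=K$. Identify $S$ with the points of Claim 2. Give each segment its own *squad* of $K$ managers outside $S$, with the squads disjoint. If the segment has size $s$, each member of its squad sends $\varepsilon/s$ to every pool in the segment. Every victim has $y_j=K\ell\varepsilon$.
- **Light$(S,s)$**, where $s$ is a scale and $|S|\le2sK$. Give each victim its own *team* of $K\ell/s\le K$ managers outside $S$, with the teams disjoint. Each team member sends $\varepsilon$ to that victim. Every victim has $y_j=K\ell\varepsilon/s$.

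All other managers mine honestly. A heavy state involves $K+\ell K^2$ pools, and a light state involves at most $2sK+2\ell K^2$. Both numbers are at most $3\ell K^2\le n$.

**Transitions.** Play starts in a heavy state. The state stays the same except in three cases.

1. In a light state, exactly one pool has a shortfall. Go to Heavy$(S')$, where $S'$ is a fixed set of $K$ pools containing that pool's team.
2. In a heavy state, at least two pools have shortfalls, and all of them lie in one segment. This segment is unique by Claim 2. Go to Heavy$(S')$, where $S'$ is its squad.
3. In a heavy state, exactly one pool $j$ has a shortfall $z$, and $z\le\varepsilon/2^\ell$. Let $s$ be the largest scale with $z\le\varepsilon/s$. Go to Light$(S',s)$, where $S'$ is the union of the squads of all segments through $j$ of size at most $s$. There are fewer than $2s$ such segments, so $|S'|\le2sK$.

**Claim 3.** *Suppose manager $i$ alone deviates and causes a total shortfall $z>0$. Then she is a victim in the next state, with $y_i\ge\max\{K\ell z,\ q\ell\varepsilon\}$.*

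*Proof.* Her shortfalls occur only at her own targets and do not exceed her contributions, so one of the three cases applies. In the first two, $i\in S'$, $y_i=K\ell\varepsilon$ and $z\le\varepsilon$. In the third, her segment contains $j$, and its size $s_0$ satisfies $z\le\varepsilon/s_0$. Thus $s_0\le s$ and $i\in S'$. Now $y_i=K\ell\varepsilon/s$, and the claim follows from $z\le\varepsilon/s$ and $s\le q$. $\square$

**Incentives.** If everybody complies, a state lasts forever. Its payoff vector is therefore $\mathbf U(\mathbf x)$, where $\mathbf x$ is its profile. In every state, $X\le n\varepsilon$ and so $\mu X\le\varepsilon$.

Let manager $i$ deviate to $\mathbf x'_i$, with total shortfall $z\ge0$. By Lemma 1(d) with $\gamma=\beta$, this earns no more in the current round than the entrywise minimum of $\mathbf x_i'$ and $\mathbf x_i$. By Lemma 1(c), the derivatives $\partial U_i/\partial x_{ij}$ near $\mathbf 0$ are close to $\mu-\beta\in(-1,0)$. So her gain in this round is at most $z$. If $z=0$, the state is unchanged and she gains nothing.

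If $z>0$, she is an attacker in the current state, which is worth at least $\mu-\varepsilon-O(\varepsilon^2)$ to her by Lemma 1(c). The next state is worth at most $\mu+\varepsilon-\alpha y_i+O(\varepsilon^2)$, with $y_i$ as in Claim 3. Since $\alpha y_i\ge\alpha q\ell\varepsilon\ge6\varepsilon$, her continuation payoff falls by at least
$$\alpha y_i-3\varepsilon\ \ge\ \alpha y_i/2\ \ge\ \alpha K\ell z/2\ \ge\ z/\delta .$$
So the deviation is unprofitable. The equilibrium remains in its initial heavy state, where the waste is positive. $\square$

## 5 The PoA for Small Pools

The attacks constructed so far are tiny, which is enough to locate the thresholds. We now determine how large they can be. For a common deduction $\beta\in[0,1)$, let $\phi(u)=(1+\beta u)/(1+u)$ and
$$F_\beta(u)=1-u-(1-\delta)\phi(u)-\delta\beta(1-Pu).$$
We have $F_\beta(0)=\delta(1-\beta)>0>F_\beta(1)$ and $F_\beta'\le-1+(1-\delta)(1-\beta)+\delta\beta<0$. So $F_\beta$ has a unique root $\omega$ in $(0,1)$.

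**Theorem 3.** *Fix $\delta\in(0,1)$, $P\in(0,1]$ and $\beta\in[0,1)$. Consider a sequence of repeated DPBW games with total pool power $P$, in which $\mu\to0$ and the pools use a common deduction tending to $\beta$. Then $W\to\omega$, with or without side payments.*

*In particular, if the deduction is $\mu$ or is 0, then $W\to\sqrt\delta$ and the PoA tends to $1/(1-\sqrt\delta)$.*

The last statement follows from $F_0(u)=(\delta-u^2)/(1+u)$.

### 5.1 Proof of the Upper Bound

Fix one game of the sequence and an equilibrium with waste $u$. In this subsection, $\beta$ and $\phi$ refer to that game.

At the mining step of round $t$, manager $i$ can stop attacking and paying forever. By Lemma 2, she then receives at least $(1-\delta)a_i(\mathbf x^t)+\delta\beta m_i$. Since $\phi$ is convex and $x_i\le\mu$,
$$\sum_ia_i(\mathbf x)\ge f(X):=\frac{P\,\phi(X/P)}{1+\mu-X}.$$
Payments cannot increase the total payoff, so
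$$(1-\delta)\sum_{\tau\ge0}\delta^\tau V(X^{t+\tau})\ \ge\ (1-\delta)f(X^t)+\delta\beta P .$$

Average this over $t<T$. The left side becomes $\frac1T\sum_{t<T}V(X^t)$, up to an error of at most $\theta/T$. The function $V$ is concave, and $f$ is convex because it is a product of log-convex functions. Apply Jensen's inequality and pass to a subsequence of $T$ that attains the waste. This gives
$$V(Pu)\ge(1-\delta)f(Pu)+\delta\beta P.$$
Multiply by $(1+\mu-Pu)/P$, and use $(1-Pu)V(Pu)=P(1-u)$ and $V\le P$. The result is
$$F_\beta(u)\ge-\mu.$$
The functions $F_\beta$ converge uniformly along the sequence, and their limit is strictly decreasing. Hence $\limsup W\le\omega$. $\square$

### 5.2 Proof of the Lower Bound

Now $\beta$, $\alpha=1-\beta$ and $\phi$ refer to the limit, and $o(1)$ terms vanish along the sequence. Fix $u\in(0,\omega)$. We construct an equilibrium of waste $u$ that uses no payments. If payments are allowed, the managers make none and ignore any that are made.

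Choose an integer $L\ge4$, and put $\eta=1/L$ and $\pi=(\beta+\eta)/(1-2\eta)$. Since $\beta<1$ and $F_\beta(u)>0$, we can take $L$ so large that
$$1-3\eta>\frac{1-\delta}{1-2\eta}+\delta\pi,\qquad \frac{1-u}{1-Pu}>\frac{(1-\delta)\phi(u)}{1-Pu}+\delta\pi. \tag{7}$$

Let $K=L^2$. Divide the pools greedily into $K^2+K$ groups whose powers differ by at most $\mu$. Write $m_B$ for the power of group $B$. We say that group $A$ *attacks group $B$ at rate $\lambda$* if $x_{ij}=\lambda m_im_j/m_B$ for all $i\in A$ and $j\in B$. This uses a fraction $\lambda$ of each attacker's power and adds $\lambda+o(1)$ to $y_j/m_j$.

**States.** Play starts in the main state.

- **Main.** The groups form a directed cycle, and each attacks the next at rate $u$.
- **Punish$(S)$**, where $S$ is a set of $K$ groups. The groups in $S$ do not attack. The other $K^2$ groups form a directed cycle, and each attacks the next at rate $\eta$. They are also divided into $K$ teams of $K$ groups, one team for each $B\in S$. Every group in that team attacks $B$ at rate $\eta$.

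**Transitions.** If there is no shortfall, the state is unchanged. Otherwise, let $j$ be the first pool with a shortfall. At most $K$ groups are prescribed to attack the group of $j$. Go to Punish$(S')$, where $S'$ is a fixed set of $K$ groups containing them. A lone deviator who causes a shortfall therefore belongs to a group in $S'$.

**Deviations without a shortfall.** Such a deviation only increases the manager's attacks and leaves the state unchanged. In every state, $H\ge\min\{1-u,1/2\}$ and every pool has $y_j/m_j\ge\min\{u,\eta\}-o(1)$. By Lemma 1(a), $\rho_j\le1/(1+y_j/m_j)$. So $1-\alpha_j\rho_j$ is bounded below by a positive constant, while $m_i/H\to0$. By Lemma 1(d), the deviation is unprofitable in all sufficiently late games of the sequence.

**Deviations with a shortfall.** We measure payoffs per unit of the manager's power. By Lemma 1(a), a deviator earns at most $\phi_i(y_i/m_i)/(H-\mu)$ in the current round. In the next state she has $y_i/m_i=L+o(1)$, and $H\ge1-2\eta$. Since $\phi(L)\le\beta+\eta$, her continuation payoff is at most $\pi+o(1)$.

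In a punishment state, only a manager outside $S$ can cause a shortfall. Complying gives her at least $\phi(\eta)(1-2\eta)-o(1)\ge1-3\eta-o(1)$. Deviating gives at most $(1-\delta)/(1-2\eta)+\delta\pi+o(1)$. By the first inequality of (7), she complies.

In the main state, $H=1-Pu$. Let $\kappa=\min_iR_i/m_i$. Equation (1) gives
$$\kappa\ge1-u+\frac{\alpha u}{1+u}\,\kappa-o(1),$$
that is, $\phi(u)\kappa\ge1-u-o(1)$. So complying gives every manager at least $(1-u)/(1-Pu)-o(1)$. Deviating gives at most $(1-\delta)\phi(u)/(1-Pu)+\delta\pi+o(1)$. By the second inequality of (7), she complies.

Thus all sufficiently late games have an equilibrium that stays in the main state, with waste $u$. Since $u<\omega$ was arbitrary, $\liminf W\ge\omega$. This completes the proof of Theorem 3. $\square$

**Remark.** Large deductions help little in the worst case. For $P=1$, $\delta=0.9$ and a deduction of one half, $\omega\approx0.86$. Moreover, when $P=1$ the utilities sum to 1 by Lemma 1(b). So no-pool-attacks does not Pareto dominate the wasteful equilibrium, and the managers' common interest does not select between them.

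## 6 Conclusion and Future Directions

Small deductions stop a manager who considers only the present round. Under repeated play with exactly observed infiltration, they need not exclude attacks. We found the exact threshold with side payments, its order for equal pools without payments, and the limiting PoA for small pools. In that limit, deducting the largest pool's share does not improve the worst equilibrium.

Several questions remain. Without payments, the exact threshold for unequal pools is open. Theorem 2(a) also uses the fact that only $\mathbf y$ is public, and the threshold may be lower when managers can condition on each pool's block count. Finally, a real pool must estimate its infiltration from finitely many blocks, and our constructions rely on exact observation. It would be useful to know how much noise is needed before small deductions again keep the waste small.
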